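# Complex step sizes in the relaxed gradient based iterative algorithm for coupled conjugate and transpose Sylvester matrix equations: acceleration and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Cui, Huang and Wu (Automatika, 2024) optimized the real step size of the relaxed gradient based iterative (RGI) algorithm and proposed using different step sizes. We study how much can be gained when the step sizes are unrestricted complex numbers. For a uniquely solvable equation, let $\kappa$ be the condition number of the weighted coefficient operator, $\chi$ the symplectic condition number of its normal operator, and $\theta=\min\{\kappa,\chi\}$. In exact arithmetic, and with the extreme spectral values known, one fixed complex step reduces the asymptotic number of iterations per digit from order $\kappa^2$ to $O(\kappa\theta)$. This order is optimal in the worst case, and so is the leading constant when $\chi=o(\kappa)$. For bounded $\chi$, variable complex steps have optimal worst-case order $\sqrt\kappa$, whereas methods that combine gradients with real coefficients need order $\kappa$. For arbitrary complex combinations of gradients, we find the exact minimax residual after any even number of steps. The lower bounds hold even if each of the four terms has its own step size.

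**Keywords:** coupled conjugate and transpose Sylvester matrix equations; relaxed gradient based iterative algorithm; complex step size; symplectic eigenvalues; lower bounds

## 1. Introduction

Sylvester-type matrix equations occur throughout control and system theory, and large instances are usually solved by iteration. We consider

$$\sum_{j=1}^{q}\left(A_{ij}Y_jB_{ij}+C_{ij}\overline{Y_j}D_{ij}+E_{ij}Y_j^TF_{ij}+G_{ij}Y_j^HH_{ij}\right)=M_i,\qquad i=1,\dots,p,\tag{1}$$

where the $Y_j\in\mathbb C^{r_j\times s_j}$ are unknown and the other matrices are given, with compatible sizes. Throughout, Equation (1) has a unique solution $Y^\star$ and arithmetic is exact.

Ding and Chen [2] developed the gradient based iterative (GI) algorithm. Wu et al. [3] applied it to coupled conjugate equations, and Beik et al. [4] to equations with all four kinds of terms. Huang and Ma [5] used relaxation factors for coupled conjugate equations. Long et al. [1] then constructed the RGI algorithm for Equation (1), gave a convergence interval and an optimal value for its step size $\mu$, and proposed different step sizes as a next step. Later variants reuse the newest sub-iterates [6], and finite iterative methods are also available [7]. As far as we know, the step sizes in this literature are real.

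For real step sizes the limits are classical. If $\kappa$ is the condition number of the weighted coefficient operator, the best fixed step has convergence factor $(\kappa^2-1)/(\kappa^2+1)$. Chebyshev steps improve this to $(\kappa-1)/(\kappa+1)$ [8]. In the worst case, momentum and conjugate gradients on the normal equations do no better [9].

However, the conjugate terms make Equation (1) linear only over $\mathbb R$. Multiplication by $\mathrm i$ then fails to commute with the normal operator, and a complex step can transfer error from slowly damped directions to quickly damped ones.

Several earlier ideas are close to this one. Zhang and Mandic [10] advocated complex step sizes in gradient learning. Eirola, Huhtanen and von Pfaler [11] exploited complex scalars in solvers for real-linear systems. Skew-symmetric perturbations are known to accelerate continuous-time gradient dynamics [12,13], although there the perturbation can be designed freely and no step restriction arises. Peng and Yin [14] obtained acceleration without momentum by alternating between two orthonormal blocks. We know of no earlier worst-case rates, or matching lower bounds, for complex steps.

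Our rates depend on a second condition number $\chi\in[1,\kappa^2]$, formed from symplectic eigenvalues. Put $\theta=\min\{\kappa,\chi\}$. For $\kappa,\chi\ge2$, the table gives the order of the optimal worst-case number of steps per digit, at high accuracy, over equations whose two condition numbers are at most $\kappa$ and $\chi$.

| Method | Real coefficients | Complex coefficients |
|---|---|---|
| Fixed step | $\kappa^2$ | $\kappa\theta$ |
| Variable steps | $\kappa$ | between $\sqrt{\kappa\theta}$ and $\min\{\kappa,\chi^2\sqrt\kappa\}$ |
| Any combination of earlier gradients | $\kappa$ | $\theta$ |

The contributions are the following.

- We give an explicit fixed complex step and a lower bound that matches it, including the leading constant when $\chi=o(\kappa)$. We also show that for almost every square system, some non-real step is strictly better than every real step.
- For bounded $\chi$, we show that variable complex steps have optimal worst-case order $\sqrt\kappa$. This is the fourth root of the count for the RGI algorithm, and the square root of the worst-case count for conjugate gradients on the normal equations.
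- We find the exact minimax residual, at even steps, for complex combinations of gradients. In contrast with the real case, storing gradients improves the order when $\chi$ is bounded.

The upper bounds use the extreme ordinary and symplectic eigenvalues. When $\chi\ge\kappa$, the lower bounds exclude any improvement in worst-case order.

Section 2 collects the tools and Section 3 describes the algorithms. Sections 4 and 5 prove the upper and lower bounds. Section 6 works out an example, and Section 7 concludes.

## 2. Preliminaries

We use the following notation.

- Tuples of complex matrices form a real inner product space, with $\langle X,Y\rangle=\sum_j\operatorname{Re}\operatorname{tr}(X_j^HY_j)$.
- $\|\cdot\|$ is the associated norm or operator norm, $^*$ is the adjoint, and $\rho(\cdot)$ is the spectral radius.
- $\mathcal L$ is the real-linear operator on the left of Equation (1).
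- $\mathcal W$ multiplies $Y_l$ by $\omega_l(1-\omega_l)/4$, where the $\omega_l\in(0,1)$ are the relaxation factors.
- $\mathcal JY=\mathrm iY$. Thus $\mathcal J^*=\mathcal J^{-1}=-\mathcal J$, and $\mathcal J$ commutes with $\mathcal W$. A step size $\alpha+\mathrm i\beta$ acts as $\alpha I+\beta\mathcal J$.

Operators are identified with their real matrices in an orthonormal basis. In spectral arguments these matrices act on complex column vectors, and $\mathcal J$ remains a real skew-symmetric matrix.

**Definition 2.1.** Let

$$\mathcal N=\mathcal W^{1/2}\mathcal L^*\mathcal L\mathcal W^{1/2},\qquad \mathcal K=\mathcal N^{1/2}\mathcal J\mathcal N^{1/2}.$$

The operator $\mathcal N$ is positive definite, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. The operator $\mathcal K$ is skew-symmetric, with eigenvalues $\pm\mathrm i\nu$. The numbers $\nu>0$ are the *symplectic eigenvalues* of $\mathcal N$ [15,16]. Set

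$$\kappa=\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}},\qquad \chi=\frac{\nu_{\max}}{\nu_{\min}},$$

and

$$\theta=\min\{\kappa,\chi\},\qquad a=\kappa+\kappa^{-1},\qquad b=\theta+\theta^{-1}.\tag{2}$$

**Definition 2.2.** A *mode* $(x,y)$ is a complex coordinate on which $\mathcal N$ acts by $z\mapsto x\operatorname{Re}z+\mathrm iy\operatorname{Im}z$.

On such a mode $\mathcal K=\sqrt{xy}\,\mathcal J$, so its symplectic eigenvalue is $\sqrt{xy}$. For $\mu\in\mathbb C$, the real $2\times2$ matrix $\mu\mathcal N$ satisfies

$$\operatorname{tr}(\mu\mathcal N)=(x+y)\operatorname{Re}\mu,\qquad \det(\mu\mathcal N)=|\mu|^2xy.\tag{3}$$

**Lemma 2.1.** *One has $\lambda_{\min}\le\nu_{\min}\le\sqrt{\lambda_{\min}\lambda_{\max}}\le\nu_{\max}\le\lambda_{\max}$.*

**Proof.** The outer inequalities follow from $\|\mathcal K^{\pm1}\|\le\|\mathcal N^{\pm1}\|$. If $v$ is a unit eigenvector of $\mathcal N$ for $\lambda$, then

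$$\|\mathcal Kv\|^2=\lambda\|\mathcal N^{1/2}\mathcal Jv\|^2\in[\lambda\lambda_{\min},\lambda\lambda_{\max}].$$

Taking $\lambda=\lambda_{\min}$ and $\lambda=\lambda_{\max}$ gives the inner inequalities. ∎

Let $T_k$ be the Chebyshev polynomial of degree $k\ge1$. For $g>1$ put

$$\tau_k(g)=T_k\!\left(\frac{g^2+1}{g^2-1}\right)^{-1}=\frac{2}{\xi^k+\xi^{-k}}\ge\xi^k,\qquad \xi=\frac{g-1}{g+1},\tag{4}$$

and put $\tau_k(1)=0$. The next lemma is classical.

**Lemma 2.2.** *Let $\Delta=[u,g^2u]$, with $u>0$ and $g>1$.*

*(i) Some polynomial $f_*$ of degree $k$, with all zeros in $\Delta$, satisfies $f_*(0)=1$ and $\max_\Delta|f_*|=\tau_k(g)$.*

*(ii) There are nodes $t_0,\dots,t_k\in\Delta$ and positive weights $w_j$ with sum $1$ such that*

$$\sum_jw_j|f(t_j)|\ge\tau_k(g)|f(0)|\qquad\text{whenever }\deg f\le k.$$

**Proof.** Take for $f_*$ the shifted and normalized Chebyshev polynomial. It equals $\pm\tau_k(g)$ alternately at $k+1$ points $t_j$. The values $\ell_j(0)$ of the corresponding Lagrange polynomials also alternate in sign, so $1=\tau_k(g)\sum_j|\ell_j(0)|$. Set $w_j=\tau_k(g)|\ell_j(0)|$ and use $f(0)=\sum_j\ell_j(0)f(t_j)$. ∎

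We also need the fourth-kind Chebyshev smoother of multigrid theory. See Lottes [17] for a sharper form of the following estimate.

**Lemma 2.3.** *Let $n=2m+1\ge3$ and*

$$S(\lambda)=\prod_{j=1}^m\left(1-\frac{\lambda}{\lambda_{\max}\sin^2(j\pi/n)}\right).$$

*On $[0,\lambda_{\max}]$ one has $|S|\le1$ and*

$$\lambda S(\lambda)^2\le\frac{\lambda_{\max}}{n^2}\min\left\{1,\ \pi^2\left(1-S(\lambda)^2\right)\right\}.$$

**Proof.** Write $\lambda=\lambda_{\max}\sin^2\vartheta$. Then $S=\sin(n\vartheta)/(n\sin\vartheta)$, so $|S|\le1$ and $\lambda S^2=\lambda_{\max}n^{-2}\sin^2n\vartheta$. If $\sin n\vartheta\ne0$, the identity $n^2\csc^2n\vartheta=\sum_{j=0}^{n-1}\csc^2(\vartheta+j\pi/n)$ gives

$$\frac{1-S^2}{\sin^2n\vartheta}=\frac1{n^2}\sum_{j=1}^{n-1}\csc^2\left(\vartheta+\frac{j\pi}n\right)\ge\frac1{\pi^2}.$$

For the last inequality, note that two of the $n$ points $\vartheta+j\pi/n$ lie within $\pi/n$ of $\pi\mathbb Z$, and at least one of them has $j\ne0$. ∎

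## 3. The RGI algorithm with complex step sizes

Start the four auxiliary sequences of [1, Algorithm 1] from a common value. Their weighted average then obeys the recursion below with a fixed real $\mu_k=\mu$. We change only the step sizes.

**Algorithm 1.**

*Step 1.* Choose the $\omega_l\in(0,1)$ and $Y(0)$. Set $k=0$.

*Step 2.* Compute $R(k)=(M_1,\dots,M_p)-\mathcal LY(k)$, and stop if it is small enough.

*Step 3.* For $l=1,\dots,q$, compute

$$P_l(k)=\frac{\omega_l(1-\omega_l)}4\sum_{i=1}^p\left(A_{il}^HR_i(k)B_{il}^H+C_{il}^T\overline{R_i(k)}D_{il}^T+\overline{F_{il}}R_i(k)^T\overline{E_{il}}+H_{il}R_i(k)^HG_{il}\right).\tag{5}$$

*Step 4.* Choose $\mu_k\in\mathbb C$ and set $Y(k+1)=Y(k)+\mu_kP(k)$. Increase $k$ and return to Step 2.

A complex step requires no additional matrix products. Formula (5) says that $P(k)=\mathcal W\mathcal L^*R(k)$. Hence $e(k)=\mathcal W^{-1/2}(Y(k)-Y^\star)$ satisfies

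$$e(k+1)=(I-\mu_k\mathcal N)e(k).$$

With $u(k)=\mathcal N^{1/2}e(k)$ and $\mu_k=\alpha_k+\mathrm i\beta_k$, this becomes

$$u(k+1)=(I-\alpha_k\mathcal N-\beta_k\mathcal K)u(k),\qquad \|u(k)\|=\|R(k)\|.\tag{6}$$

More generally, a *real* or *complex span method* is any iteration with

$$Y(k)\in Y(0)+\operatorname{span}\{P(0),\dots,P(k-1)\},$$

where the span is over $\mathbb R$ or $\mathbb C$, respectively. The coefficients may depend on all the data. Momentum methods and conjugate gradients on the weighted normal equations are real span methods.

The *termwise version* of a method gives each of the four terms in (5) its own coefficient.

## 4. Convergence analysis

We begin with a fixed step. The best real one is $\mu_{\mathbb R}=2/(\lambda_{\max}+\lambda_{\min})$, with convergence factor

$$\rho_{\mathbb R}=\frac{\kappa^2-1}{\kappa^2+1}=\sqrt{1-\frac4{a^2}}.$$

By rescaling $\mathcal N$ and $\mu$, we may assume $\lambda_{\min}\lambda_{\max}=1$ in the fixed-step proofs. The eigenvalues of $\mathcal N$ then lie in $[\kappa^{-1},\kappa]$. By Lemma 2.1, its symplectic eigenvalues lie in $[\theta^{-1},\theta]$.

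**Lemma 4.1.** *With this normalization, let $c=\cos\phi$, $s=\sin\phi$ and $\mathcal B=c\mathcal N+s\mathcal K$, where $0<\phi<\pi/2$. Then $\|\mathcal B^{-1}\|\le\kappa$. For every complex unit vector $v$, the number*

$$w(v)=v^H\mathcal Bv+\overline{v^H\mathcal B^{-1}v}$$

*lies in the convex hull of the five points $0$, $b(c\pm\mathrm is)$ and $ac\pm\mathrm ibs$.*

**Proof.** We have $\mathcal B=\mathcal N^{1/2}(cI+s\mathcal J)\mathcal N^{1/2}$, and the middle factor is orthogonal. Thus $\|\mathcal B^{-1}\|\le\kappa$ and $\mathcal B^{-1}=c\mathcal N^{-1}+s\mathcal K^{-1}$. It follows that

$$w(v)=c\,v^H(\mathcal N+\mathcal N^{-1})v+s\,v^H(\mathcal K-\mathcal K^{-1})v.$$

The first term lies in $(0,ac]$. The second is purely imaginary and has modulus at most $bs$, since $\mathcal K-\mathcal K^{-1}$ is skew-symmetric with eigenvalues $\pm\mathrm i(\nu+\nu^{-1})$.

Orthogonality of $\mathcal J$ also gives $|v^H\mathcal K^{\pm1}v|\le v^H\mathcal N^{\pm1}v$, so $c|\operatorname{Im}w|\le s\operatorname{Re}w$. As $b\le a$, these inequalities describe the stated polygon. ∎

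**Theorem 4.1.** *Run Algorithm 1 with the fixed step*

$$\mu_*=\frac{2\left(1+\mathrm i\sqrt{a/b}\right)}{(a+b)\sqrt{\lambda_{\min}\lambda_{\max}}}.$$

*Then*

$$\rho(I-\mu_*\mathcal N)\le\rho_*:=\sqrt{1-\frac4{b(a+b)}}.$$

*Moreover, for every initial value and every $k\ge1$,*

$$\|R(k)\|\le12\,\kappa k\,\rho_*^k\,\|R(0)\|.\tag{7}$$

**Proof.** After normalization, $\mu_*=t(c+\mathrm is)$ with $t,c,s>0$ and

$$c^2=\frac b{a+b},\qquad s^2=\frac a{a+b},\qquad \frac2t=(a+b)c=\frac bc.$$

The iteration matrix in (6) is $\mathcal T=I-t\mathcal B$, and $\rho_*^2=1-t^2$.

Each of the five points in Lemma 4.1 satisfies $|w|^2=(2/t)\operatorname{Re}w$. For the last two, this is the identity $a^2c^2+b^2s^2=a(a+b)c^2$. By convexity,

$$|1-tw(v)|\le1\qquad\text{for every unit vector }v.\tag{8}$$

Fix $\zeta\ne1$ and a unit vector $v$. Put

$$z=\frac{1-\zeta}t,\qquad \sigma=\sqrt{1+|z|^{-2}},\qquad \delta=\|(\zeta I-\mathcal T)v\|=t\|(\mathcal B-zI)v\|.$$

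Then $t|v^H\mathcal Bv-z|\le\delta$. Since $\mathcal B^{-1}-z^{-1}I=-z^{-1}\mathcal B^{-1}(\mathcal B-zI)$, we also have $t|v^H\mathcal B^{-1}v-z^{-1}|\le\kappa\delta/|z|$.

Now $z+1/\bar z=\sigma^2z$. With $\eta=\sqrt2\kappa\delta$, inequality (8) yields

$$|1-t\sigma^2z|\le1+\delta\left(1+\frac\kappa{|z|}\right)\le1+\sigma\eta.$$

Direct expansion gives $|1-t\sigma^2z|^2-1=\sigma^2(|\zeta|^2-\rho_*^2)$. As $\sigma\ge1$, we conclude that

$$|\zeta|^2-\rho_*^2\le2\eta+\eta^2.\tag{9}$$

By continuity, (9) also holds at $\zeta=1$. Applying it to an eigenpair of $\mathcal T$, for which $\eta=0$, proves $\rho(\mathcal T)\le\rho_*$.

On the circle $|\zeta|^2=(1+1/k)\rho_*^2$, the left side of (9) is $\rho_*^2/k\le1$, so $3\eta\ge\rho_*^2/k$. Since $v$ is arbitrary,

$$\|(\zeta I-\mathcal T)^{-1}\|\le3\sqrt2\,\kappa k/\rho_*^2$$

on this circle. Cauchy's integral formula gives

$$\|\mathcal T^k\|\le3\sqrt2\,\kappa k\,(1+1/k)^{(k+1)/2}\rho_*^{k-1}.$$

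Finally, $(1+1/k)^{(k+1)/2}\le2$, and $\rho_*^2\ge1/2$ because $a,b\ge2$. This proves (7). ∎

**Remark 4.1.** The proof works for any $\theta\in[1,\kappa]$ such that the normalized symplectic eigenvalues lie in $[\theta^{-1},\theta]$. Such a value can be read from the ordinary singular values $\sigma_1\ge\dots\ge\sigma_d$ of the real operator $\mathcal L\mathcal W^{1/2}$.

Indeed, the singular values of $\mathcal K$ occur in pairs, so $\nu_{\max}^2=\|\wedge^2\mathcal K\|\le\sigma_1^2\sigma_2^2$. The same argument for $\mathcal K^{-1}$ gives $\nu_{\min}\ge\sigma_{d-1}\sigma_d$. Thus Theorem 4.1 also holds with $\theta=\max\{\sigma_2/\sigma_d,\ \sigma_1/\sigma_{d-1}\}$.

When $\theta$ is close to $\kappa$, the bound $\rho_*$ exceeds $\rho_{\mathbb R}$. Even then, a small rotation of the real step usually helps.

**Corollary 4.1.** *If $\lambda_{\min}$ and $\lambda_{\max}$ are simple eigenvalues of $\mathcal N$, then*

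$$\rho(I-\mu_{\mathbb R}e^{\mathrm i\phi}\mathcal N)<\rho_{\mathbb R}$$

*for all sufficiently small $\phi>0$. If $p=q$, all matrices are $n\times n$ and the relaxation factors are fixed, this hypothesis holds for almost every choice of the coefficient matrices.*

**Proof.** Normalize as before. For small $\phi$, the eigenvalues of $\mathcal B$ near $\kappa$ and $\kappa^{-1}$ are simple, and hence real. Lemma 4.1, applied to their eigenvectors, gives $z+z^{-1}\le a\cos\phi<a$. They therefore lie in $(\kappa^{-1},\kappa)$. By continuity, the other eigenvalues remain in the open disc with diameter $[\kappa^{-1},\kappa]$. This disc is $\{z:|1-\mu_{\mathbb R}z|<\rho_{\mathbb R}\}$.

The determinant of $\mathcal N$ and the discriminant of its characteristic polynomial are polynomials in the real and imaginary parts of the coefficients. Neither vanishes identically. To see this, consider the decoupled equations $A_{ll}(Y_l+\frac12\overline{Y_l})B_{ll}=M_l$ with positive diagonal coefficients. Their eigenvalues are

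$$\tfrac14\omega_l(1-\omega_l)\,(A_{ll})_{ii}^2(B_{ll})_{jj}^2\left(1\pm\tfrac12\right)^2,$$

and these can be made distinct. The two zero sets therefore have measure zero. ∎

If all $C_{ij}$ and $G_{ij}$ vanish, then $\mathcal N$ is complex-linear. In that case a complex fixed step gains nothing, because $|1-\mu\lambda|\ge|1-\lambda\operatorname{Re}\mu|$.

We next vary the step. Two imaginary steps produce a contraction plus a skew-symmetric remainder, and real smoothing steps suppress that remainder.

**Theorem 4.2.** *Let $m=\lceil3\sqrt\kappa\,\rceil$ and $n=2m+1$. Let one cycle of Algorithm 1 consist of:*

1. *the real steps $1/(\lambda_{\max}\sin^2(j\pi/n))$, $j=1,\dots,m$;*
2. *two steps equal to $\mathrm i/\nu_{\max}$;*
3. *the same $m$ real steps again.*

*Each cycle multiplies $\|R\|^2$ by at most $1-1/(4\chi^2)$. Hence, for $0<\varepsilon<1$ and every initial value, at most*

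$$10\sqrt\kappa\,\left\lceil8\chi^2\ln(1/\varepsilon)\right\rceil$$

*steps give $\|R(k)\|\le\varepsilon\|R(0)\|$.*

**Proof.** Let $\mathcal S=S(\mathcal N)$, with $S$ as in Lemma 2.3, and let $\beta=1/\nu_{\max}$. By (6), a cycle acts as

$$\mathcal S(I-\beta\mathcal K)^2\mathcal S=\mathcal U-\mathcal V,\qquad \mathcal U=\mathcal S(I-\beta^2\mathcal K^*\mathcal K)\mathcal S,\qquad \mathcal V=2\beta\mathcal S\mathcal K\mathcal S.$$

Here $\mathcal V$ is skew-symmetric and $0\preceq\mathcal U\preceq(1-\chi^{-2})\mathcal S^2$. In particular,

$$I-\mathcal U\succeq I-\mathcal S^2,\qquad I-\mathcal U\succeq\chi^{-2}I.\tag{10}$$

For a real vector $u$ we have $\langle u,\mathcal Vu\rangle=0$, so

$$\begin{aligned}\|(\mathcal U-\mathcal V)u\|^2&=\|\mathcal Uu\|^2+2\langle(I-\mathcal U)u,\mathcal Vu\rangle+\|\mathcal Vu\|^2\\&\le\|\mathcal Uu\|^2+\tfrac12\|(I-\mathcal U)u\|^2+3\|\mathcal Vu\|^2\\&\le\|u\|^2-\tfrac12\langle u,(I-\mathcal U)u\rangle+3\|\mathcal Vu\|^2.\end{aligned}$$

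The last line uses $x^2+\frac12(1-x)^2\le1-\frac12(1-x)$ on $[0,1]$.

The two bounds of Lemma 2.3 give

$$\|\mathcal Vu\|^2\le4\beta^2\|\mathcal S\mathcal N^{1/2}\|^2\,\|\mathcal N^{1/2}\mathcal Su\|^2\le4\pi^2\left(\frac{\beta\lambda_{\max}}{n^2}\right)^2\langle u,(I-\mathcal S^2)u\rangle.$$

By Lemma 2.1, $\beta\lambda_{\max}\le\kappa\le n^2/36$. Since $12\pi^2/36^2<1/4$, (10) now yields

$$\|(\mathcal U-\mathcal V)u\|^2\le\|u\|^2-\tfrac14\langle u,(I-\mathcal U)u\rangle\le\left(1-\frac1{4\chi^2}\right)\|u\|^2.$$

A cycle has $2m+2\le10\sqrt\kappa$ steps, and the count follows. ∎

If an earlier gradient may be stored, the skew-symmetric remainder can be cancelled exactly. The device resembles the familiar elimination of the conjugate from a real-linear equation by applying a second operator; compare [11].

**Theorem 4.3.** *Let $g=\min\{\kappa,\ \chi+\sqrt{\chi^2-1}\}$. For every even $k\ge2$, some complex span method satisfies*

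$$\|R(k)\|\le\tau_k(g)\|R(0)\|$$

*for all initial values.*

**Proof.** If $g=\kappa$, use the real Chebyshev steps given by Lemma 2.2(i), or the step $1/\lambda_{\max}$ if $\kappa=1$. Otherwise, for $0\le j<k/2$, set

$$Y(2j+1)=Y(2j)+\mathrm iP(2j),\qquad Y(2j+2)=Y(2j)+\mathrm i\gamma_j\big(P(2j+1)-P(2j)\big).$$

Then $e(2j+2)=(I+\gamma_j\mathcal J\mathcal N\mathcal J\mathcal N)e(2j)$, that is,

$$u(2j+2)=(I-\gamma_j\mathcal K^*\mathcal K)u(2j).$$

Take for $\gamma_j^{-1}$ the $k/2$ Chebyshev zeros on $[\nu_{\min}^2,\nu_{\max}^2]$, all equal to $\nu_{\max}^2$ if $\chi=1$. The residual norm is multiplied by at most $\tau_{k/2}(\chi)$. Since $g+g^{-1}=2\chi$,

$$\left(\frac{g-1}{g+1}\right)^2=\frac{\chi-1}{\chi+1},$$

and (4) gives $\tau_{k/2}(\chi)=\tau_k(g)$. ∎

## 5. Lower bounds

In this section $\kappa>1$ and $\chi\ge1$ are prescribed numbers, and $\theta,a,b$ are given by (2). Let $\mathcal C(\kappa,\chi)$ be the class of uniquely solvable systems (1) of all sizes, with their relaxation factors, whose two condition numbers are at most $\kappa$ and $\chi$. The bounds of Theorems 4.1–4.3 are nondecreasing in both parameters, so they hold throughout this class.

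**Lemma 5.1.** *Every finite orthogonal sum of modes $(x_j,y_j)$ with $x_j,y_j>0$ is the operator $\mathcal N$ of a uniquely solvable system (1). The system can be chosen so that the termwise version of a method produces no additional sequences of iterates.*

**Proof.** Take $p=q=1$, $\omega_1=1/2$ and a column vector $Y$. Let $B_{11}=D_{11}=1$, $E_{11}=G_{11}=0$ and

$$A_{11}=2\begin{pmatrix}\operatorname{diag}(\sqrt{x_j})\\-\mathrm i\operatorname{diag}(\sqrt{y_j})\end{pmatrix},\qquad C_{11}=\overline{A_{11}}.$$

Then

$$\mathcal LY=4\begin{pmatrix}\operatorname{diag}(\sqrt{x_j})\operatorname{Re}Y\\ \operatorname{diag}(\sqrt{y_j})\operatorname{Im}Y\end{pmatrix},\qquad \mathcal W=\frac1{16}I,$$

which gives the required $\mathcal N$. Put $M_1=\mathcal LY^\star$ for any $Y^\star$.

Every residual is real. Hence the first two terms of (5) are equal and the last two vanish, so four coefficients act as a single one. ∎

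All examples below are realized in this way, so **Theorems 5.1–5.3 also cover the termwise versions**. They cover changes of the relaxation factor as well, since for $q=1$ such a change only rescales the step.

**Theorem 5.1.** *There is a system in $\mathcal C(\kappa,\chi)$, with two complex unknown entries, such that*

$$\rho(I-\mu\mathcal N)^2\ge1-\frac4{ab}\qquad\text{for all }\mu\in\mathbb C.$$

*Consequently,*

$$1-\frac4{ab}\ \le\ \sup_{\mathcal C(\kappa,\chi)}\ \inf_{\mu\in\mathbb C}\rho(I-\mu\mathcal N)^2\ \le\ 1-\frac4{(a+b)b}.\tag{11}$$

**Proof.** Use the modes $(\kappa,\kappa^{-1})$ and $(\theta,\theta)$. The symplectic eigenvalues are $1$ and $\theta$, so the system belongs to the class. Put

$$\gamma=\frac4{ab},\qquad r=\sqrt{1-\gamma},\qquad \alpha=\operatorname{Re}\mu,$$

and suppose that $\rho(I-\mu\mathcal N)<r$.

The second mode gives $|1-\mu\theta|^2<1-\gamma$, that is,

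$$\gamma/\theta+|\mu|^2\theta<2\alpha.\tag{12}$$

On the first mode, the characteristic polynomial of $I-\mu\mathcal N$ is positive at $\pm r$. By (3), this means that $t^2-\alpha at+|\mu|^2>0$ for $t=1\pm r$. Both values satisfy $t(2-t)=\gamma$, so

$$\alpha a<t+\frac{|\mu|^2(2-t)}{\gamma}.\tag{13}$$

The right side is affine in $t$. Therefore (13) holds on all of $[1-r,1+r]$.

Since $b\le a$, we have $r\ge\sqrt{1-4/b^2}=(\theta^2-1)/(\theta^2+1)$. The interval thus contains $t=2/(\theta b)$, for which $2-t=2\theta/b$. Now (13) and (12) give

$$\alpha a<\frac2{b\gamma}\left(\frac\gamma\theta+|\mu|^2\theta\right)<\frac{4\alpha}{b\gamma}=\alpha a,$$

a contradiction. The upper bound in (11) is Theorem 4.1. ∎

The distances of the two bounds in (11) from $1$ differ by the factor $1+b/a$. This is at most $2$, and it tends to $1$ when $\chi=o(\kappa)$.

For variable steps the iteration matrices need not commute, so the usual argument with a polynomial in $\mathcal N$ does not apply. We use their determinants instead.

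**Theorem 5.2.** *Let $\chi_0=\min\{\chi,a/2\}$ and $h=\sqrt{a\chi_0/2}$. For every $k\ge1$ there are a system in $\mathcal C(\kappa,\chi)$ and an initial value such that Algorithm 1 satisfies*

$$\|R(k)\|^2\ge\tau_k(h)\|R(0)\|^2\qquad\text{for all }\mu_0,\dots,\mu_{k-1}\in\mathbb C.$$

*Hence, however the steps are selected, reducing the residual norm by a factor $\varepsilon\in(0,1)$ takes at least*

$$\left(\tfrac12\sqrt{\kappa\theta}-1\right)\ln(1/\varepsilon)$$

*steps in the worst case.*

**Proof.** Note that $1\le\chi_0<\kappa$ and $h>1$. The convex combinations of the quadratics

$$(\lambda-\chi_0^{-1})^2\qquad\text{and}\qquad(\lambda-\kappa)(\lambda-\kappa^{-1})$$

can be written as $\lambda^2-t\lambda+d(t)$ with $t\in[2/\chi_0,a]$. The function $d$ is affine, takes values in $[\chi_0^{-2},1]$ on this interval, and satisfies

$$d(0)=\frac{a-2\chi_0}{\chi_0^2(a-2/\chi_0)}\ge0.\tag{14}$$

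Each combination other than the first quadratic is negative at $\chi_0^{-1}$ and nonnegative at $\kappa^{\pm1}$. So every combination has real roots $x(t),y(t)\in[\kappa^{-1},\kappa]$. The mode $(x(t),y(t))$ has symplectic eigenvalue $\sqrt{d(t)}\in[\chi_0^{-1},1]$. Any sum of these modes therefore belongs to $\mathcal C(\kappa,\chi)$.

The interval $[2/\chi_0,a]$ has endpoint ratio $h^2$. Take its nodes $t_j$ and weights $w_j$ from Lemma 2.2(ii), and use two copies of the mode for each $t_j$. Give $u(0)$ the entry $\sqrt{w_j/2}$ on the first copy and $\mathrm i\sqrt{w_j/2}$ on the second. Then $\|R(0)\|=1$.

Let $\Phi_j$ be the real $2\times2$ matrix by which the $k$ steps (6) act on this mode. The two initial entries point along orthogonal real directions, so

$$\|R(k)\|^2=\sum_j\frac{w_j}2\|\Phi_j\|_F^2\ge\sum_jw_j|\det\Phi_j|.$$

By (3), $\det\Phi_j=f(t_j)$, where

$$f(t)=\prod_{l=0}^{k-1}\left(1-t\operatorname{Re}\mu_l+|\mu_l|^2d(t)\right).$$

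This polynomial has degree at most $k$, and $f(0)\ge1$ by (14). Lemma 2.2(ii) proves the first assertion.

Finally, (4) gives $\tau_k(h)\ge e^{-2k/(h-1)}$. Also $h\ge\frac12\sqrt{\kappa\theta}$, because $a\ge\kappa$ and $\chi_0\ge\theta/2$. The step count follows. ∎

For bounded $\chi$, Theorems 4.2 and 5.2 show that the optimal worst-case order is $\sqrt\kappa\ln(1/\varepsilon)$ for large $\kappa$ and $\varepsilon\le1/2$.

The last theorem shows that Theorem 4.3 is exact. It also shows that real span methods gain nothing in the worst case from a small $\chi$.

**Theorem 5.3.** *Let $k\ge1$ and $g=\min\{\kappa,\ \chi+\sqrt{\chi^2-1}\}$.*

*(i) For some system in $\mathcal C(\kappa,\chi)$ and some initial value with $R(0)\ne0$, every complex span method satisfies $\|R(k)\|\ge\tau_k(g)\|R(0)\|$.*

*(ii) For some system in $\mathcal C(\kappa,1)$ and some initial value with $R(0)\ne0$, every real span method satisfies $\|R(k)\|\ge\tau_k(\kappa)\|R(0)\|$.*

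**Proof.** (i) We may assume $g>1$. Take the nodes and weights of Lemma 2.2(ii) on

$$\Delta=\left[\frac2{1+g^2},\ \frac{2g^2}{1+g^2}\right],$$

and use the modes $(t_j,2-t_j)$. The eigenvalues lie in $\Delta$, and the symplectic eigenvalues lie in $[2g/(1+g^2),1]$. The two condition numbers are thus at most $g\le\kappa$ and $(g+g^{-1})/2\le\chi$.

Take $e_j(0)=\sqrt{w_j/t_j}$, so that $\|R(0)\|=1$. We claim that

$$e_j(l)=f_l(t_j)e_j(0)$$

for a complex polynomial $f_l$, independent of $j$, with $\deg f_l\le l$ and $f_l(0)=1$. This is true for $l=0$. If it holds at step $l$, then $-\mathcal W^{-1/2}P(l)=\mathcal Ne(l)$ is represented in the same way by

$$t\operatorname{Re}f_l(t)+\mathrm i(2-t)\operatorname{Im}f_l(t).$$

This polynomial has degree at most $l+1$ and vanishes at $0$. The claim follows by induction from the span condition.

By the Cauchy–Schwarz inequality and Lemma 2.2(ii),

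$$\|R(k)\|^2\ge\sum_jw_j\big(\operatorname{Re}f_k(t_j)\big)^2\ge\tau_k(g)^2.$$

(ii) Take the nodes and weights on $[\kappa^{-1},\kappa]$ and use the modes $(t_j,t_j^{-1})$. All symplectic eigenvalues equal $1$. Start from $e_j(0)=\sqrt{w_j/t_j}$. With real coefficients the errors stay real, and $e_j(k)=f(t_j)e_j(0)$ for a real polynomial with $\deg f\le k$ and $f(0)=1$. The same estimate applies. This is the classical Chebyshev argument [9], placed inside $\mathcal C(\kappa,1)$. ∎

## 6. An explicit example

**Example 6.1.** Consider

$$Y+GY^HG=M,\qquad G\in\mathbb C^{n\times n},\quad n\ge2.$$

The map $Y\mapsto GY^HG$ is self-adjoint and anticommutes with $\mathcal J$. Its square is $Y\mapsto GG^HYG^HG$, so its eigenvalues are $\pm t$ with $t=\sigma_i(G)\sigma_j(G)$. Up to a scalar factor, $\mathcal N$ is therefore a sum of the modes $((1+t)^2,(1-t)^2)$, whose symplectic eigenvalues are $|1-t^2|$.

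Suppose that $G$ is nearly unitary, with $\sigma_{\max}(G)^2=1-\delta$ and $\sigma_{\min}(G)^2=1-2\delta$, where $0<\delta<1/2$. Then

$$\kappa=\frac{2-\delta}\delta,\qquad \chi=\frac{4(1-\delta)}{2-\delta}<2.$$

For $\delta=10^{-3}$ we obtain the following counts for the worst initial value. They are evaluated from $\rho_{\mathbb R}$, $\rho_*$ and (7), and are not measurements.

| Fixed step | Asymptotic steps per digit | Steps to reduce the residual by $10^{-8}$ |
|---|---|---|
| Best real step | about $4.6\times10^6$ | more than $3.6\times10^7$ |
| Complex step $\mu_*$ | at most $5.8\times10^3$ | at most $1.1\times10^5$ |

Here $q=1$, so no choice of the relaxation factor improves the first row. The example compares two versions of the RGI algorithm only. Methods designed for this particular equation can be much faster than either.

## 7. Concluding remarks

For almost every square system of the form (1), the best real step of the RGI algorithm is not the best step. In the worst case over $\mathcal C(\kappa,\chi)$, a fixed complex step saves a factor of order $\kappa/\min\{\kappa,\chi\}$ in the asymptotic iteration count, and no fixed step saves more, even with separate steps for the four terms. For bounded $\chi$, variable complex steps reach the optimal order $\sqrt\kappa$. With stored gradients, the minimax relative residual at an even step $k$ is exactly $\tau_k(\min\{\kappa,\chi+\sqrt{\chi^2-1}\})$.

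For variable steps, our bounds agree in order when $\chi$ is bounded and when $\chi\ge\kappa$. We have not determined the dependence on $\chi$ between these ranges. Two practical questions also remain: how to choose the steps without spectral information, and how rounding errors affect the long steps in Theorems 4.2 and 4.3.
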